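# Finding Rare Innovators: A Sharp Limit on Data Intermediaries When Originality Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a data intermediary reward originality if it must first find out who is original? Dai, Farboodi, Golrezaei and Shahshahani (2026) show that an intermediary attains the first best in a market for AI training data when each creator's exposure to a common bias is public. We repeat their static market, with effort cost $ch^2/2$ and bias variance $\theta$, for $T$ rounds. Each creator is an unbiased innovator with probability $q$, nobody observes types, and the truth and the bias are revealed after every round. As $q\to0$, there is a sharp threshold at
$$\theta T\sqrt q/c=4jJ_1(j)\approx4.99,$$
where $J_0,J_1$ are Bessel functions and $j$ is the first positive zero of $J_0$. Below it, no mechanism lifts welfare above the constant that a flat rate attains in a large market, although the first best grows linearly in the number of creators. Above it, we find in closed form the best attainable share of the first best when innovators are rare but numerous. A monopsonist posting linear prices to myopic creators needs exactly twice the horizon to escape the barrier.

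## 1 Introduction

Content is valuable for training an AI model to the extent that it does not repeat the errors already in the corpus. A good market should therefore draw the most effort from original creators. But originality is a relation between one person's work and everyone else's, and it has to be inferred from work that is costly to produce. How much of the value of originality can a market realize when it must also pay to discover it?

Dai et al. (2026), henceforth DFGS, supply the framework for this question. In their model a monopsonist AI firm halves the effort of innovators, an "originality penalty." If innovators leave the market, model precision hits a ceiling. An intermediary using two-part tariffs restores the first best. That remedy takes each creator's originality as known, and DFGS leave open how an intermediary could estimate it, noting that even the creators may not have this information.

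We determine how far the remedy extends when nobody has it. We repeat their static market for $T$ rounds, keeping its quadratic costs, with a population of innovators and imitators. After each round everyone learns the correct answer and the realized common bias. The results for rare innovators depend on one index, $\kappa=\theta T\sqrt q/c$.

Our first result is a **discovery barrier**. If $\kappa$ stays below $\kappa^*\approx4.99$ by a fixed margin and $q$ is small, welfare per round is at most $1/(\theta(1-q)^2)$. This holds for every number of creators, every adaptive mechanism and every estimator. A flat rate with simple averaging approaches the same value in a large market. Thus a ceiling can bind even though arbitrarily many innovators are present, none leaves, and nobody has market power.

Our second result shows that the threshold is exact. As $q\to0$ and the expected number of innovators grows, the best attainable share of the first best converges to an explicit function of $\kappa$, which is positive precisely when $\kappa>\kappa^*$. Adaptive two-part tariffs and linear estimators approach this share.

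In the same limit, a forward-looking monopsonist that posts linear prices to myopic creators has threshold $2\kappa^*$. This gives three regimes. Below $\kappa^*$, an intermediary cannot recover a positive share of the first best. Between $\kappa^*$ and $2\kappa^*$, it can and the monopsonist does not. Above $2\kappa^*$, both do. Finally, for any bounded distribution of loadings with positive mean, we prove a barrier of the same kind, up to a constant factor, governed by an eighth moment.

Section 2 reviews related work. Section 3 sets up the model and states the barrier. Section 4 gives the matching mechanism and the comparison with monopsony. Section 5 treats general loadings and lists what remains open. All proofs are in the appendices.

## 2 Policy Debate and Literature

Collective licensing is a leading alternative to both fair use and individual bargaining. Besides DFGS, Achim (2026) compares individual and collective rights over training inputs, and Zhang et al. (2026) study compensation based on attribution. Closer to our statistical problem, Hu et al. (2026) design procurement auctions for data of unknown quality, and Kuruzov et al. (2026) learn weights that cancel the biases of data sources under a given query budget. We know of no earlier welfare bound for the DFGS market when loadings must be learned.

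In Terviö (2009), talent is revealed only on the job, and too little is discovered because employers cannot capture the returns. Brünner et al. (2019) find that monopsony discourages workers from exploring their talents. Our barrier binds even for a planner who captures every return. Liang and Mu (2020) study learning traps among sources with a known correlation structure, and Sethi and Yildiz (2016) study sources whose biases are learned through repeated observation. The idea that a little information may not be worth buying goes back to Radner and Stiglitz (1984).

The closest technical work is Moscarini and Smith (2001), where a decision maker chooses the precision of a diffusion signal at a convex cost; see also Campbell et al. (2025). The search problem inside our proofs is a version of theirs with a deadline and a rare type, and the principle of experimenting harder as the stakes rise is theirs. We solve this version in closed form and prove that it governs the whole market, in which the value of content is not additive across creators. The step that separates creators uses Stein's (1956) idea of a least favorable direction. Our confirmation stage is an elimination scheme of the kind used by Haupt et al. (2011) and Malloy and Nowak (2014).

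## 3 Repeated Model and the Discovery Barrier

### 3.1 Model Setup

**Creators.** There are $N$ creators. Independently, each is an *innovator* with loading $\beta_i=0$, with probability $q\in(0,1/2]$, or an *imitator* with $\beta_i=1$. These are the two classes of DFGS, Section 4. Types are fixed over time. All parameters are public, but nobody, including creator $i$, observes $\beta_i$.

**Production of Content.** Round $t=1,\dots,T$ brings a new query with a fixed unknown answer $X_t\in\mathbb R$. Effort $h_{it}\ge0$ is contractible, costs $\frac c2h_{it}^2$, and produces
$$s_{it}=X_t+\beta_i\eta_t+z_{it}/\sqrt{h_{it}}.$$
Zero effort produces no signal. The variables $\eta_t\sim\mathcal N(0,\theta)$ and $z_{it}\sim\mathcal N(0,1)$ are independent of each other and of the types. In the notation of DFGS, $\theta=\beta_C^2(\sigma_\eta^2+\gamma)$.

**Definition 1 (Sequence of Play).** Let $\mathcal F_t$ be the history through round $t$, including any initial randomization. In round $t$:

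1. A *policy* selects efforts $(h_{it})_i$ and an estimator as functions of $\mathcal F_{t-1}$.
2. The estimator maps this round's signals to an estimate $\hat X_t$.
3. The signals, $X_t$ and $\eta_t$ become public.

**Precision and Welfare.** The precision in round $t$ is
$$K_t=\Big(\sup_{X_t\in\mathbb R}\mathbb E\big[(\hat X_t-X_t)^2\mid\mathcal F_{t-1}\big]\Big)^{-1}.$$
For linear unbiased estimators this is the inverse variance used by DFGS. We also allow nonlinear and biased estimators, since the noise is not Gaussian when types are unknown. Average precision, cost and welfare are
$$\mathcal K=\frac1T\sum_t\mathbb EK_t,\qquad \mathcal C=\frac1T\sum_{i,t}\frac c2\,\mathbb Eh_{it}^2,\qquad W=\mathcal K-\mathcal C.$$
We consider policies with finite cost, and write $\mathrm{OPT}$ for the supremum of $W$. Outside options and the intermediary's operating cost are zero. Any mechanism, together with any behavior of the participants, induces a policy. Upper bounds on $\mathrm{OPT}$ therefore apply to all mechanisms.

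**Benchmarks.** With public types, precision is $S_O+S_C/(1+\theta S_C)$, where $S_O$ and $S_C$ are the total efforts of innovators and imitators (DFGS, Lemma 9). The planner asks each innovator for effort $1/c$, so expected first-best welfare satisfies
$$\frac{Nq}{2c}\le W^{\rm sp}\le\frac{Nq}{2c}+\frac1\theta.\tag{1}$$

At the other extreme, a flat rate can induce effort $N^{-2/3}$ from everyone. Averaging the signals then gives expected squared error $\theta(1-q)^2+O(N^{-1/3})$ at cost $O(N^{-1/3})$. By Jensen's inequality, welfare is at least $K_0-O(N^{-1/3})$, where
$$K_0:=\frac1{\theta(1-q)^2}.$$

### 3.2 A Barrier for Every Mechanism

Let $J_0,J_1$ be the Bessel functions of the first kind, and let $j\approx2.405$ be the first positive zero of $J_0$. Define
$$\kappa:=\frac{\theta T\sqrt q}{c},\qquad \kappa^*:=4jJ_1(j)\approx4.994.$$

**Proposition 1 (Discovery Barrier).** *Fix $c,\theta,\bar\kappa>0$ and $\lambda>\bar\kappa/\kappa^*$. There is $q_0>0$ such that, whenever $q\le q_0$ and $\kappa\le\bar\kappa$, every policy with any number of creators satisfies*
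$$\mathcal K\le K_0+\lambda\,\mathcal C.$$
*In particular, if $\bar\kappa<\kappa^*$ we may take $\lambda<1$. Then $\mathrm{OPT}\le K_0$, and every policy with $W\ge0$ has $\mathcal K\le K_0/(1-\lambda)$.*

Below the threshold, no mechanism beats the flat rate by more than $O(N^{-1/3})$, and the attainable share of the first best is $O(1/(Nq))$. The efficiency result of DFGS (their Proposition 7) thus cannot be extended to unknown loadings, even up to a constant factor. Their precision ceiling (Proposition 4) assumes that innovators have left. Here a ceiling holds with all of them present.

The scale of the threshold has a simple intuition. Telling the types apart takes total effort of order $1/\theta$. Spread over $T$ rounds, this costs about $c/(\theta^2T)$ per creator. It finds an innovator with probability about $q$, and she is worth about $T/c$. The two amounts balance when $\kappa$ is of order one. Searching at a tiny intensity does not avoid the problem, because the gain is proportional both to the effort spent learning and to the effort spent using what was learned. It is quadratic, like the cost.

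## 4 Mechanism Design: What Can Be Recovered

### 4.1 The Attainable Share

Put $x_0=(\kappa^*/4)^2$, and set $f(x)=g(x)=0$ for $0\le x\le x_0$. For $x>x_0$, let $\zeta\in(0,j)$ solve $J_0(\zeta)=\sqrt{x_0/x}$, and set
$$g(x)=\frac{\zeta J_1(\zeta)}{J_0(\zeta)},\qquad f(x)=g(x)^2-4g(x)+2\zeta^2.$$
Finally, let
$$\Psi(\kappa):=\frac{f(\kappa^2/16)}{\kappa^2/16}.$$
By Lemma 6 below, $\Psi$ is continuously differentiable, is positive exactly when $\kappa>\kappa^*$, and satisfies $1-16/\kappa\le\Psi(\kappa)\le1$.

**Proposition 2 (Attainable Share of the First Best).** *Fix $c,\theta>0$. Along any sequence of markets with $q\to0$, $Nq\to\infty$ and $\kappa\to\kappa_\infty\in(0,\infty)$,*
$$\mathrm{OPT}/W^{\rm sp}\to\Psi(\kappa_\infty).$$
*For $\kappa_\infty>\kappa^*$, Mechanism 1 comes arbitrarily close to this limit with suitable parameters.*

**Mechanism 1 (Search, Confirm, Commission).** The parameters are $\epsilon\in(0,1)$, $b>0$ and $\Gamma>1$. Let $k=\kappa_\infty^2/16$. All stages end at round $T$.

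1. **Control group.** A set of $N_0=\lceil\epsilon N\rceil$ creators exerts effort $q$ in every round. Each of the other $N_1=N-N_0$ creators goes through stages 2–4.
2. **Search.** Let $L_t$ be the likelihood ratio of innovator to imitator from her first $t$ rounds. Until $L_t\ge\Gamma$, her next effort is
$$h_{t+1}=\frac{4\,g\big(kL_t(1-t/T)^2\big)}{\theta\,(T-t)}.$$
3. **Confirm.** She takes tests $m=1,\dots,n$, where $n=\lceil\frac14\log_2T\rceil$. Test $m$ lasts $T_m=\lfloor\epsilon T2^{-m}\rfloor$ rounds at effort $b2^m/(\theta T_m)$. She passes if the likelihood ratio from that test alone is at least one. After a failure her effort is zero.
4. **Commission.** After passing all tests she is *certified* and exerts effort $1/c$.
5. **Aggregate.** The firm combines the certified creators' signals linearly, with a small correction from the control group. Appendix B.1 gives the weights.

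The tariffs of DFGS implement these efforts. In round $t$, offer creator $i$ the payment $ch_{it}h-\frac c2h_{it}^2+U$ for effort $h$, and charge all payments to the firm. Her payoff is $U-\frac c2(h-h_{it})^2$. She earns $U$ by complying after any history, so she gains nothing by manipulating what is learned about her. The constant $U$ divides the expected surplus.

### 4.2 Market Power Doubles the Threshold

Now remove the intermediary. The firm posts personalized linear prices, which may depend on the history. Creators respond round by round with $h=p/c$, as in DFGS. The firm plans over all $T$ rounds, and its average profit is $\mathcal K-2\mathcal C$.

**Proposition 3 (Discovery under Monopsony).** *Fix $c,\theta>0$.*

1. *Fix $\bar\kappa<2\kappa^*$. For all small $q$ and all $\kappa\le\bar\kappa$, every policy with nonnegative profit has $\mathcal K=O(1)$, uniformly in $N$. An innovator's expected effort, averaged over creators and rounds, is $O((Nq)^{-1/2})$.*
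2. *Along the sequences of Proposition 2, any policies whose profit is within $o(Nq)$ of the supremum satisfy*
$$\frac{W}{W^{\rm sp}}\to\frac34\Psi\Big(\frac{\kappa_\infty}2\Big)+\frac{\kappa_\infty}8\Psi'\Big(\frac{\kappa_\infty}2\Big).$$
*This limit is positive exactly when $\kappa_\infty>2\kappa^*$.*

The limiting shares of the first best, rounded, are as follows.

| $\kappa_\infty$ | $\le\kappa^*$ | 10 | 20 | 40 | 80 | $\to\infty$ |
|---|---|---|---|---|---|---|
| Best intermediary | 0 | 0.115 | 0.403 | 0.654 | 0.814 | 1 |
| Monopsonist | 0 | 0.000 | 0.174 | 0.407 | 0.564 | 3/4 |

With public types, the firm elicits half of an innovator's efficient effort and realizes three quarters of her surplus. For $\kappa^*<\kappa_\infty<2\kappa^*$, the originality penalty becomes total. Innovators' average effort vanishes under the firm and stays bounded away from zero under Mechanism 1.

## 5 General Loadings and Remaining Challenges

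The barrier does not depend on having two types or on taking a limit.

**Proposition 4 (Eighth-Moment Barrier).** *There is an absolute constant $A$ with the following property. Let the loadings be i.i.d. and bounded, with mean $\bar\beta>0$. Put $u=1-\beta/\bar\beta$ and $K_0=1/(\theta\bar\beta^2)$. For all $N$ and $T$, every policy satisfies*
$$\mathcal K\le K_0+A\,\frac{\theta\bar\beta^2T\,\|u\|_8^4}{c}\,\mathcal C.$$
*The statement is false if $\|u\|_8$ is replaced by $\|u\|_p$ for any $p\in[1,8)$.*

Welfare is therefore at most $K_0$ until $T$ reaches order $c/(\theta\bar\beta^2\|u\|_8^4)$. With public loadings it is linear in $N$ for every nondegenerate distribution: a small common effort $h$ yields precision asymptotic to $Nh\operatorname{Var}(\beta)/\mathbb E\beta^2$.

Several questions remain. The barriers continue to hold with less feedback, but Mechanism 1 uses both $X_t$ and $\eta_t$. The barriers also hold for any cost at least $\frac c2h^2$, but we make no claim for costs that are flatter near zero. We do not give an explicit $q_0$, and we omit the recursive bias of the DFGS dynamic model. If creators know their own types, the problem becomes one of elicitation, and our bounds do not apply.

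## 6 Conclusion

When innovators are rare and nobody knows who they are, an intermediary's value depends on how long it can work with the same creators. Below a horizon of about $4.99\,c/(\theta\sqrt q)$, no contract improves on a flat rate in a large market. Between that horizon and twice that horizon, an intermediary recovers a positive share of the first best and a monopsonist recovers none. A licensing scheme that aims to reward originality needs either relationships of this length or another source of information about creators.

# Technical Appendices

The symbol $\lesssim$ hides an absolute constant. Besides Itô's formula and Girsanov's theorem, we use two standard inequalities.

- **Van Trees** (Gill and Levit, 1995). In a smooth family with constant Fisher information $\mathcal I$, every estimator has Bayes squared error at least $1/(\mathcal I+\mathcal I_\pi)$ under a smooth, compactly supported prior with Fisher information $\mathcal I_\pi$. Spreading the prior shows that the worst-case squared error is at least $1/\mathcal I$.
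- **Burkholder–Davis–Gundy, or BDG** (Revuz and Yor, 1999, Chapter IV). A continuous local martingale $M$ started at zero satisfies $\mathbb E\sup|M|^4\lesssim\mathbb E\langle M\rangle_\infty^2$.

## A Proofs for Section 3

We first bound precision by a sum of one term per creator. We then show that, up to a negligible error, a creator contributes only once there is substantial evidence that she is an innovator. Finally we bound the cost of producing that evidence.

### A.1 Separating the Creators

This subsection allows any i.i.d. bounded loadings with mean $\bar\beta>0$. Put $u_i=1-\beta_i/\bar\beta$ and $K_0=1/(\theta\bar\beta^2)$.

**Lemma 5 (Additive Bound on Precision).** *Every policy satisfies $T\mathcal K\le TK_0+\sum_iI_i$, where*
$$I_i:=\sum_t\mathbb E\Big[h_{it}\,\big(\mathbb E[u_iz_{it}\mid\mathcal F_t]\big)^2\Big].$$

*Proof.* Condition on $\mathcal F_{t-1}$. Past biases are public, so the likelihood factorizes and the $\beta_i$ remain independent. Give the estimator the extra observation $\omega=\eta_t+X_t/\bar\beta$. Then
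$$s_{it}=u_iX_t+\beta_i\omega+z_{it}/\sqrt{h_{it}}.$$
The density of $(\omega,(s_{it})_i)$ is a Gaussian density for $\omega$ times a product of Gaussian mixtures, one for each active creator. Its score with respect to $X_t$ is
$$\frac{\eta_t}{\theta\bar\beta}+\sum_i\sqrt{h_{it}}\;\mathbb E[u_iz_{it}\mid\mathcal F_t].$$
Given $\omega$, the terms of the sum are independent and have mean zero. The Fisher information is therefore $K_0$ plus the sum of their second moments. It does not depend on $X_t$, because changing $X_t$ translates the observation. By van Trees, $K_t$ is at most this information. Take expectations and sum over $t$. ∎

**A continuous record.** Fix one creator and drop her index. Write $z_t=B_{t-1}-B_t$ for a standard Brownian motion $B$. Starting from zero, define for $v\in(t-1,t]$
$$dH_v=h_t\eta_t^2\,dv,\qquad dY_v=(1-\beta)\,dH_v+\eta_t\sqrt{h_t}\,dB_v.$$
Then $Y_t-Y_{t-1}=h_t\eta_t(X_t+\eta_t-s_t)$, so $Y$ records her signals.

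Let $\mathcal G_v$ be generated by $Y$ up to time $v$, all of $\eta_1,\dots,\eta_T$, all other creators' types and noises, and the policy's randomization. Then $\mathcal F_t\subseteq\mathcal G_t$, and $\mathcal G_0$ is independent of $\beta$ and $B$. By Girsanov's theorem, applied one round at a time, the likelihood of loading $\beta$ relative to loading $1$ on $\mathcal G_v$ is
$$\exp\big((1-\beta)Y_v-\tfrac12(1-\beta)^2H_v\big).\tag{2}$$
When $h_t>0$, the residual $\tilde z_t=\sqrt{h_t}(s_t-X_t-\eta_t)$ is $\mathcal G_t$-measurable, and
$$z_t=\tilde z_t+(1-\beta)\eta_t\sqrt{h_t}.\tag{3}$$

Let $Q=\mathbb E\sum_th_t^2$. Effort $h_t$ is independent of $(z_t,\eta_t,\dots,\eta_T)$. Cauchy–Schwarz therefore gives, for any random variable $\Xi\ge0$,
$$\mathbb EH_T^2\le3\theta^2TQ,\qquad \sum_t\mathbb E\big[h_t(1+z_t^2)\,\Xi\big]\le\sqrt{6TQ\,\mathbb E\Xi^2}.\tag{4}$$
Both bounds also hold conditionally on $\beta$. In the two-type model, subscripts $O$ and $C$ denote conditioning on innovator and imitator, so $Q=qQ_O+(1-q)Q_C$.

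### A.2 The Value Function

**Lemma 6 (Bessel Solution).** *The function $f$ is $C^2$, convex and nondecreasing on $[0,\infty)$, and is positive exactly on $(x_0,\infty)$. Its second derivative is bounded and uniformly continuous. Moreover,*
$$x^2f''=g,\qquad 2xf'-f=g^2,\qquad 0\le g\le\sqrt x,\qquad x-4\sqrt x\le f\le x.$$

*Proof.* We use $J_0'=-J_1$ and $(\zeta J_1)'=\zeta J_0$. On $(0,j)$, the function $\zeta J_1$ increases from $0$ to $\sqrt{x_0}$, and $J_0$ decreases from $1$ to $0$. So $\zeta(x)$ is well defined, and $g/\sqrt x=\zeta J_1/\sqrt{x_0}$ increases from $0$ to $1$.

For $x>x_0$ put $D=2x\,\frac d{dx}=\frac\zeta g\,\frac d{d\zeta}$. Since $dg/d\zeta=\zeta+g^2/\zeta$,
$$Dg=g+\zeta^2/g,\qquad D(g^2)=2g^2+2\zeta^2,\qquad D(\zeta^2)=2\zeta^2/g.$$
Hence
$$Df=2g^2+2\zeta^2-4g=f+g^2,\qquad D^2f=Df+2g^2+2\zeta^2=2Df+4g.$$
These are the two equations, because $4x^2f''=D^2f-2Df$.

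As $x\downarrow x_0$, both $f$ and $g$ tend to zero, and the equations force $f',f''\to0$. Thus $f$ is $C^2$, with $f''=0$ on $[0,x_0]$ and $0<f''\le x^{-3/2}$ beyond. This gives the qualitative claims.

Finally, $g/\sqrt x\to1$ implies $f/x\to1$, so $f'$ increases to $1$. Therefore $0\le1-f'(x)=\int_x^\infty f''\le2/\sqrt x$. Integrating from zero gives the bounds on $f$. ∎

For $k,R>0$ and $\ell\ge0$, define $V(\ell,R)=f(k\ell R^2)/R$ and $a(\ell,R)=g(k\ell R^2)/R$. Lemma 6 gives
$$\partial_RV=a^2,\qquad \ell^2\partial_\ell^2V=a,\qquad a\le\sqrt{k\ell},\qquad k\ell R-4\sqrt{k\ell}\le V\le k\ell R.\tag{5}$$

### A.3 The Value and the Cost of Discovery

Return to two types. Let $L_v=\exp(Y_v-H_v/2)$ be the likelihood ratio of innovator to imitator. Under $\mathbb P_C$ it satisfies $dL=L\,\eta_t\sqrt{h_t}\,dB$. For $\Gamma\ge2$, let $\tau$ be the first time in $[0,T]$ at which $L=\Gamma$, with $\tau=\infty$ if there is none. Put
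$$\Delta:=\mathbb E_O\big[(T+3-\tau)^+\big].$$

**Lemma 7 (Value of Discovery).** *There is an absolute constant $A_1$ such that, for every $c'>0$,*
$$I\le\frac{c'}2\,qQ_O+\frac{q\Delta}{2c'}+A_1\Gamma^2\theta Tq^2Q_C.$$

*Proof.* By Jensen's inequality, $I\le\sum_t\mathbb E[h_tS_t^2]$, where $S_t=\mathbb E[uz_t\mid\mathcal G_t]$. Here $u=1$ for an innovator and $u=-q/(1-q)$ for an imitator.

Let $M=\sup_{v\le\tau\wedge T}|L_v-1|$. BDG and (4) give $\mathbb E_CM^4\lesssim\Gamma^4\theta^2TQ_C$. Using (4) again,
$$\sum_t\mathbb E_C[h_tz_t^2M^2]\lesssim\Gamma^2\theta TQ_C.\tag{6}$$

*Rounds with $\tau>t$.* Bayes' rule and (3) give
$$S_t=q\,\frac{(L_t-1)\tilde z_t+L_t\eta_t\sqrt{h_t}}{1-q+qL_t}.$$
The denominator is the density of $\mathbb P$ with respect to $\mathbb P_C$ on $\mathcal G_t$, and it is at least $1/2$. Also $\tilde z_t=z_t$ under $\mathbb P_C$. Hence
$$\mathbb E[h_tS_t^2;\tau>t]\le4q^2\,\mathbb E_C\big[h_tz_t^2M^2+\Gamma^2h_t^2\eta_t^2\big].$$
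By (6), the sum over $t$ is $\lesssim\Gamma^2\theta Tq^2Q_C$.

*Rounds with $\tau\le t$.* Jensen's inequality gives
$$\mathbb E[h_tS_t^2;\tau\le t]\le2q^2\,\mathbb E_C[h_tz_t^2;\tau\le t]+q\,\mathbb E_O[h_tz_t^2;\tau\le t].$$
Since $M\ge1$ on this event, (6) covers the first term.

For the second, note that $z_t$ is independent of $\mathcal G_{t-1}$. On $\{\tau\le t-1\}$, integrate out $z_t$ and use $h\le\frac{c'}2h^2+\frac1{2c'}$. On $\{t-1<\tau\le t\}$, use $hz^2\le\frac{c'}6h^2z^4+\frac3{2c'}$, and enlarge the event to $\{\tau>t-1\}$ in the term containing $z^4$. As $\mathbb Ez_t^4=3$,
$$\mathbb E_O[h_tz_t^2;\tau\le t]\le\frac{c'}2\mathbb E_Oh_t^2+\frac{\mathbb P_O(\tau\le t-1)+3\,\mathbb P_O(t-1<\tau\le t)}{2c'}.$$
The numerators sum to at most $\Delta$. ∎

**Lemma 8 (Cost of Discovery).** *Let $\delta\in(0,1)$ and $\Gamma=16/\delta^2$. There is $T_0(\delta)$ such that, for $T\ge T_0(\delta)$, every policy and every $x\ge1$,*
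$$\frac{x\Delta}T\le f\big((1+4\delta)^2x\big)+(1+\delta)\frac{\theta^2T}{16}Q_C.$$

*Proof.* The information in round $t$ is proportional to $\chi_t=\eta_t^2/\theta$. We build a clock that absorbs this randomness.

Let $\mathcal E_t$ be the event that $|\sum_{r=t'}^T(\chi_r-1)|\le\delta T$ for all $t'\ge t$. These events increase with $t$. Set $d_t=\chi_t$ on $\mathcal E_t$ and $d_t=1$ otherwise. Then $|\sum_{r\ge t}(d_r-1)|\le\delta T$ for every $t$ and every outcome. So the $\mathcal G_0$-measurable process $R_v=3\delta T+\int_v^Td_{\lceil v'\rceil}\,dv'$ satisfies
$$T-v+2\delta T\le R_v\le T-v+4\delta T.$$
Kolmogorov's inequality gives $\mathbb P(\mathcal E_1^c)\le2/(\delta^2T)$. Since $\mathbb E\chi_t^4=105$, for large $T$ we have
$$\mathbb E[\chi_t^2/d_t]\le1+\sqrt{210/(\delta^2T)}\le1+\delta.$$

Take $k=x/T^2$ in (5). By Itô's formula, the drift of $V(L_v,R_v)$ under $\mathbb P_C$ during round $t$ is
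$$\tfrac12\theta h_t\chi_t\,a-d_ta^2\le\frac{\theta^2h_t^2\chi_t^2}{16\,d_t}.$$
The ratio $\chi_t^2/d_t$ depends only on $\eta_t,\dots,\eta_T$, so it is independent of $h_t$. Also $V\ge0$ and $V(1,R_0)\le f((1+4\delta)^2x)/T$. Stopping at $\tau\wedge T$, with localization and Fatou's lemma, gives
$$\mathbb E_C[V(\Gamma,R_\tau);\tau\le T]\le\frac{f((1+4\delta)^2x)}T+(1+\delta)\frac{\theta^2}{16}Q_C.$$

Now $4/\sqrt{k\Gamma}\le\delta T$. If $\delta T\ge3$, then (5) gives
$$V(\Gamma,R_\tau)\ge k\Gamma(R_\tau-\delta T)\ge k\Gamma(T+3-\tau).$$
Because $L_\tau=\Gamma$, a change of measure shows that $\mathbb E_C[V(\Gamma,R_\tau);\tau\le T]\ge k\Delta$. Multiply by $T$. ∎

### A.4 Discovery Barrier (Proof of Proposition 1)

By Lemma 5, it suffices to show $I\le\frac{\lambda c}2Q$ for each creator. Appending rounds with zero effort changes neither side. We may therefore take $T=\lfloor\bar\kappa c/(\theta\sqrt q)\rfloor$, which is large when $q$ is small.

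Choose $\delta\in(0,1/20]$ so that
$$\rho:=(1+\delta)(1+4\delta)^2\Big(\frac{\bar\kappa}{\lambda\kappa^*}\Big)^2<1.$$
Apply Lemma 8 with $x=x_0/(1+4\delta)^2$, which is at least $1$ because $x_0>1.5$. The term in $f$ vanishes, and $16x_0=(\kappa^*)^2$. This gives $\frac{q\Delta}{2\lambda c}\le\rho\frac{\lambda c}2Q_C$.

Lemma 7 with $c'=\lambda c$ now yields
$$I\le\frac{\lambda c}2\Big(qQ_O+\big(\rho+O(q^{3/2})\big)Q_C\Big),$$
where the error term depends on neither $N$ nor the policy. For small $q$, the coefficient of $Q_C$ is at most $1-q$, as required.

If $\lambda<1$, then $W\le K_0-(1-\lambda)\mathcal C\le K_0$. If also $W\ge0$, then $\mathcal K\le K_0+\lambda\mathcal K$. ∎

## B Proofs for Section 4

### B.1 Attainable Share (Proof of Proposition 2)

By (1), $W^{\rm sp}\sim Nq/(2c)$. Also $qT^2$ converges to a positive constant.

**Upper bound.** For $\kappa_\infty<\kappa^*$, use Proposition 1. Otherwise fix $\delta$ and apply Lemma 8 with $x=(1+2\delta)\kappa^2/16$, which is eventually at least $1$. Multiplying by $qT/(2cx)$ gives
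$$\frac{q\Delta}{2c}\le\frac{qT}{2c}\cdot\frac{f((1+4\delta)^2x)}x+\frac{1+\delta}{1+2\delta}\cdot\frac c2Q_C.$$
Insert this in Lemma 7 with $c'=c$. For small $q$, the total coefficient of $Q_C$ is at most $(1-q)c/2$. Lemma 5 then gives
$$\mathrm{OPT}\le K_0+\frac{Nq}{2c}\cdot\frac{f((1+4\delta)^2x)}x.$$
Divide by $W^{\rm sp}$, pass to the limit, and let $\delta\to0$.

**Lower bound.** Since $\mathrm{OPT}\ge0$, we may assume $\kappa_\infty>\kappa^*$. Fix $\epsilon$. Put $p_m=e^{-b2^m/10}$, and choose $b$ so that $\sum_{m\ge1}p_m\le\epsilon$. The constant $\Gamma$ is chosen in Step 2.

*Step 1: search.* Use (5) with $k=\kappa_\infty^2/16$, and set $V=a=0$ at $R=0$. Both functions are continuous on $[0,\Gamma]\times[0,1]$, where they vanish for small $R$. Let $\nu$ be the first integer $t$ with $L_t\ge\Gamma$, or $T$ if there is none.

Consider a time $t<\nu$, with state $\ell=L_t$ and $R=1-t/T$. The next effort is $h=4a/(\theta T)=O(1/T)$, where $a=a(\ell,R)$. Under $\mathbb P_C$, the next likelihood ratio is $\ell'=\ell\exp(-\eta\sqrt h\,z-h\eta^2/2)$. Gaussian moment formulas give, uniformly in the state,
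$$\mathbb E(\ell'-\ell)=0,\qquad \mathbb E(\ell'-\ell)^2=\frac{4a\ell^2}T+O(T^{-2}),\qquad \mathbb E(\ell'-\ell)^4=O(T^{-2}).$$

The derivative $\partial_\ell^2V=k^2R^3f''(k\ell R^2)$ is bounded and uniformly continuous in $\ell\ge0$, uniformly over $R\in[0,1]$. Write $R'=R-1/T$. Taylor's theorem and (5) give
$$\mathbb EV(\ell',R')-V(\ell,R')=\frac{2a^2}T+o(1/T),\qquad V(\ell,R')-V(\ell,R)=-\frac{a^2}T+o(1/T),$$
again uniformly. The expected increment of $V$ is thus $\theta^2Th^2/16+o(1/T)$. Summing up to $\nu$,
$$\mathbb E_CV(L_\nu,1-\nu/T)=f(k)+\frac{\theta^2T}{16}\,\mathbb E_C\sum_{t\le\nu}h_t^2+o(1).$$

By (5) and a change of measure, the left side is at most $k\,\mathbb E_O[1-\nu/T]$. Multiply by $qT/(2ck)$. The coefficient of the sum then tends to $c/2$. Moreover $\sum_{t\le\nu}h_t^2=O(1/T)=O(qT)$ for every outcome, so replacing $\mathbb E_C$ by $\mathbb E$ changes that term by $o(qT)$. We obtain
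$$\frac q{2c}\,\mathbb E_O[T-\nu]-\frac c2\,\mathbb E\sum_{t\le\nu}h_t^2\ \ge\ \frac{qT}{2c}\big(\Psi(\kappa_\infty)-o(1)\big).\tag{7}$$

*Step 2: confirmation.* The effort $h$ in test $m$ satisfies $\theta h=O(4^n/T)=O(T^{-1/2})$. Let $\Lambda$ be that test's likelihood ratio. Apply Markov's inequality to $\Lambda^{1/2}$ for an imitator and to $\Lambda^{-1/2}$ for an innovator. Conditionally on the past, either type is misclassified with probability at most
$$\mathbb E_C\Lambda^{1/2}=(1+\theta h/4)^{-T_m/2}\le p_m,$$
where we used $\log(1+y)\ge0.8y$ on $[0,1/4]$.

Test $m$ costs at most $cb^28^m/(\epsilon\theta^2T)$. An imitator begins the tests with probability at most $1/\Gamma$, by the martingale maximal inequality. Having begun, she reaches test $m\ge2$ with probability at most $p_{m-1}$. Since $\sum_m8^mp_{m-1}<\infty$, her expected testing cost is at most a constant, independent of $\Gamma$, times $1/(\Gamma T)$. Fix $\Gamma$ so large that this is eventually at most $\epsilon qT/(2c)$. An innovator's testing cost, weighted by $q$, is $O(q8^n/T)=o(qT)$.

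The tests last at most $\epsilon T$ rounds, and an innovator fails with probability at most $\epsilon$. So she works as a certified creator for at least $\mathbb E_O[T-\nu]-2\epsilon T$ rounds in expectation. An imitator is certified with probability at most $p_n\le e^{-bT^{1/4}/10}=o(q^2)$.

*Step 3: aggregation.* Let $\mathcal A_t$ be the set of creators certified before round $t$. Given $\eta_1,\dots,\eta_{t-1}$, the types and records of the $N_1$ creators outside the control group are i.i.d. Let $\mu_t$ be the probability, given these biases, that an imitator among them belongs to $\mathcal A_t$. Then $\mathbb E\mu_t^2\le\mathbb E\mu_t\le p_n$.

Set $y_i=1/c$ on $\mathcal A_t$, set $y_i=-N_1\mu_t/(cN_0)$ on the control group, and set $y_i=0$ otherwise. With $\bar y=\sum_iy_i$, use $\hat X_t=\sum_iy_is_{it}/\bar y$. The inequality $K_t\ge2\bar y-\bar y^2/K_t$ gives
$$K_t\ge\sum_{i:\,y_i\ne0}\Big(2y_i-\frac{y_i^2}{h_{it}}\Big)-\theta\,\mathbb E\Big[\Big(\sum_iy_i\beta_i\Big)^2\Bigm|\mathcal F_{t-1}\Big].$$
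If $\bar y=0$, average the control group instead. The inequality still holds because its right side is nonpositive.

Given the past biases alone, $\sum_iy_i\beta_i$ is a sum of independent terms, and it has mean zero by the choice of $\mu_t$. Its second moment is therefore $O(Np_n)$. The control group's terms in the first sum have expected size $O(Np_n/q)$, and its effort costs $O(Nq^2)$. All three quantities are $o(Nq)$.

Each certified creator contributes $\frac2c-\frac1c-\frac1{2c}=\frac1{2c}$ per round, net of her cost. Combining this with (7) and Step 2,
$$W\ge\frac{N_1q}{2c}\big(\Psi(\kappa_\infty)-3\epsilon\big)-o(Nq).$$
Since $N_1/N\to1-\epsilon$ and $\epsilon$ is arbitrary, the lower bound follows. ∎

### B.2 Discovery under Monopsony (Proof of Proposition 3)

For part 1, apply Proposition 1 with $\lambda\in(\bar\kappa/\kappa^*,2)$. Nonnegative profit means $\mathcal C\le\mathcal K/2$, so $\mathcal K\le K_0/(1-\lambda/2)$. By Cauchy–Schwarz, innovators' expected total effort per round is at most $\sqrt{2Nq\,\mathcal C/c}$. Divide by $Nq$.

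For part 2, measure precision and cost in units of $Nq/(2c)$. Proposition 2 with cost parameter $\lambda c$ shows that, for every $\lambda>0$,
$$\sup(\mathcal K-\lambda\mathcal C)\to F(\lambda):=\Psi(\kappa_\infty/\lambda)/\lambda.$$
The firm's policies have $\mathcal K-2\mathcal C\to F(2)$. They therefore satisfy
$$F(2)+(2-\lambda)\mathcal C\le F(\lambda)+o(1)$$
for every $\lambda$. Letting $\lambda$ approach $2$ from each side gives $\mathcal C\to-F'(2)$. Hence $W\to F(2)-F'(2)$, which is the stated limit.

By Lemma 6, this limit equals $(2f(x)+g(x)^2)/(4x)$ at $x=\kappa_\infty^2/64$. It is positive exactly when $\kappa_\infty>2\kappa^*$, and it tends to $3/4$ as $\kappa_\infty\to\infty$. ∎

## C Proofs for Section 5

### C.1 Eighth-Moment Barrier (Proof of Proposition 4)

Rescale $\beta$ and $\eta$ so that $\bar\beta=1$. Then $u=1-\beta$ has mean zero. Let $\sigma=\|u\|_8$, which we may assume is positive. By Lemma 5, it suffices to show $I\lesssim\sigma^4\theta TQ$.

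In the notation of Appendix A.1, define
$$Z_v=\max\Big\{\sqrt{H_v},\ \sup_{v'\le v}|Y_{v'}|\Big\},\qquad \bar Z=\sqrt{H_T}+\sup_{v\le T}|Y_v-uH_v|.$$
If $|u|Z_v\le1$, then $|u|H_v\le\sqrt{H_v}$, and so $Z_v\le\bar Z$. Let a subscript $u$ denote conditioning on the type. BDG and (4) give
$$\mathbb E_u\bar Z^4\lesssim\theta^2TQ_u.\tag{8}$$

Let $\mathcal U_t=\{|u|Z_t\le1\}$. By Jensen's inequality, $I\le\sum_t\mathbb E[h_tS_t^2]$, where $S_t$ is now the expectation of $uz_t$ given $\mathcal G_t$ and the indicator of $\mathcal U_t$.

*On $\mathcal U_t$.* Write $Z=Z_t$. By (2), the posterior of $u$ is the prior restricted to $\{|u|Z\le1\}$ and reweighted by a factor $w(u)\in[e^{-3/2},e]$ with $|w(u)-1|\lesssim|u|Z$. We claim that its mean is $\lesssim\sigma^2Z$ in absolute value and its second moment is $\lesssim\sigma^2$.

If $Z\ge1/(2\sigma)$, both claims follow from $|u|\le1/Z$. Otherwise the restricted set has prior mass at least $3/4$, which gives the second claim. For the first, hold $Z$ and $w$ fixed and integrate against the prior. Since $\mathbb Eu=0$,
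$$\big|\mathbb E[u\,w(u);|u|Z\le1]\big|\lesssim Z\,\mathbb Eu^2+\mathbb E\big[|u|;|u|Z>1\big]\le2\sigma^2Z.$$

Now use (3). We have $|\eta_t|\sqrt{h_t}\le Z$, and on $\mathcal U_t$ we also have $|\tilde z_t|\le|z_t|+1$ and $Z\le\bar Z$. Hence $|S_t|\lesssim\sigma^2\bar Z(1+|z_t|)$ on $\mathcal U_t$. By (4) and (8), these events contribute $\lesssim\sigma^4\theta TQ$ in total.

*Off $\mathcal U_t$.* Here $|u|Z_T>1$. By Jensen's inequality and (4), the total contribution is at most
$$\sqrt{6TQ\;\mathbb E\big[u^4;|u|Z_T>1\big]}.\tag{9}$$
Fix types $u\ne0$ and $u'$ with $|u'|\le|u|$. When $Z$ first reaches $1/|u|$, the likelihood ratio of $u$ to $u'$ is at most $e^{5/2}$, by (2). Under type $u'$, reaching that level forces $\bar Z\ge1/|u|$. Markov's inequality and (8) therefore give
$$\mathbb P_u(|u|Z_T>1)\lesssim u^4\theta^2TQ_{u'}.$$
For $|u|\le2\sigma$, take $u'=u$. For $|u|>2\sigma$, average over the prior conditioned on $|u'|\le2\sigma$, under which $Q_{u'}$ has mean at most $\frac43Q$. Integrating over $u$ yields
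$$\mathbb E\big[u^4;|u|Z_T>1\big]\lesssim\sigma^8\theta^2TQ.$$
So (9) is also $\lesssim\sigma^4\theta TQ$, which proves the inequality.

*The exponent.* In the two-type model, $\mathbb E|u|^p\le2q$. So $\|u\|_p^4=o(\sqrt q)$ for $p<8$. If the inequality held with this norm, the coefficient of $\mathcal C$ would tend to zero along every sequence in Proposition 2. Eventually $\mathrm{OPT}\le K_0$, contradicting that proposition when $\kappa_\infty>\kappa^*$. ∎
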